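\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Qk}{\mathcal{Q}_{\le k}}
\newcommand{\Sc}{\mathfrak{S}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Le}[Thm]{Lemma}

\title{The Optimal Budget for Best Arm Identification\\ in Non-stochastic Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best arm identification in non-stochastic combinatorial bandits, where a query involves at most $k$ out of $n$ arms and the feedback of an arm may depend on the queried set. The explicit budget guarantees of Brandt, Bengs, Haddenhorst and H\"ullermeier charge every arm the cost of the hardest comparison and lose a further logarithmic factor. We instead charge each suboptimal arm $j$ its own separation time $\tau_j$. With $H=\max\{\max_j\tau_j,\frac1k\sum_j\tau_j\}$, we show that the minimax budget for error probability $\delta\in[0,1/4]$ is
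\[
\Theta\Big(H\,\frac Lk\,\ln\frac{en}{L}\Big),\qquad L=\min\{n,\;k+\ln(1/\delta)\},
\]
with absolute constants, for all $n$, $k$ and $H\ge 2n/k$. A randomized voting algorithm attains this budget without knowing $H$. The overhead over $H$ is thus logarithmic in $n/k$ for constant $\delta$, but linear in $n/k$ for deterministic algorithms. We also determine the zero-error worst-case budget exactly, and we reduce the known budget for stochastic winner feedback by a factor of up to $k$.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly picks one of several alternatives, called \emph{arms}, and observes feedback about its choice. In the \emph{fixed budget} version of best arm identification, it has a prescribed number of queries and must then name the best arm \citep{audibert2010}. The feedback is usually modeled as independent samples. For applications such as hyperparameter optimization, \citet{jamieson2016} proposed a \emph{non-stochastic} model, which only assumes that the observed performance of each arm converges. In both models the required budget is essentially a \emph{sum} over the arms, so that an arm which is clearly bad costs little.

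Many applications allow several arms to be tried at once, for example when solvers race on a problem instance or a user chooses from a list. The feedback of an arm can then depend on the other arms in the query. \citet{brandt2022} introduced a non-stochastic model for this situation, covering numerical and preference feedback alike. Their main theorem gives a sufficient budget for the family of Combinatorial Successive Elimination (CSE) algorithms. In explicit form, this budget is $\lceil n/k\rceil$ times the number of rounds times the time needed for the \emph{hardest} query set. Their lower bound is $\lceil n/k\rceil$ times the time needed for the \emph{easiest} one. The two can be arbitrarily far apart, and neither is a sum over the arms.

Subset dependence is the obstacle to such a sum. Statistics from different sets cannot be compared, so the best arm may look poor merely because it was grouped with its closest rivals. We determine, up to constants, what it costs to overcome this.

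\textbf{Our contribution.}
We measure the difficulty of an instance by a sum-type quantity $H$, built from the gaps and convergence rates that \citet{brandt2022} use (Section~\ref{sec:problem}). We prove that a budget of order $H$ is necessary for every profile of separation times. If only $H$ is known, an additional factor
\begin{equation}\label{eq:Phi}
\Phi=\frac Lk\ln\frac{en}{L},\qquad\text{where } L=\min\{n,\;k+\ln(1/\delta)\},
\end{equation}
is necessary for error probability $\delta$ (Section~\ref{sec:lower}). Our main result is an algorithm that succeeds with budget $\mathcal O(\Phi H)$ and needs no knowledge of the instance (Section~\ref{sec:algos}). For constant $\delta$ this saves a factor of up to $n/k$, logarithms aside, and the lower bound for $\delta=0$ shows that no deterministic algorithm has such a guarantee. We also remove the logarithmic factors in $n$ from the three explicit bounds for CSE, with the optimal constant in one case. Finally, we treat stochastic feedback (Section~\ref{sec:stoch}). For winner feedback with a small gap $\eps$, the budget improves from $n/(k\eps^2)$ to $(1+n/k^2)/\eps^2$ up to logarithms, and this order is optimal. All proofs are in the appendix.

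\textbf{Related Work.}
The closest work is \citet{brandt2022}, whose model we adopt. \citet{brandt2023} extend the analysis of CSE to near-optimal arms for algorithm configuration, again with a maximum over the query sets encountered. We know of no earlier sum-type guarantee in this model.

Sum-type guarantees are known for \emph{stochastic} dueling bandits, where $k=2$. \citet{maiti2024} identify a Condorcet winner with $\sum_j\Delta_j^{-2}\ln(1/\delta)$ duels up to logarithmic factors, $\Delta_j$ being the gap between the winner and arm $j$. \citet{saad2026} refine this by exploiting duels between suboptimal arms, and they also cover fixed budgets. \citet{wang2026} use knockout tournaments to obtain worst-case bounds linear in $n$. For stochastic winner feedback and general $k$, see \citet{haddenhorst2021} and, under the Plackett--Luce model, \citet{saha2020}. All these analyses rely on independent samples.

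Several of our ingredients have precedents. Dividing the budget evenly among geometrically shrinking rounds is due to \citet{karnin2013}. Both \citet{maiti2024} and \citet{saad2026} eliminate arms through quantiles over opponents, and the latter use a pigeonhole argument similar to our Lemma~\ref{le:rounds}(i). Obtaining a logarithmic factor in a lower bound by promoting one arm at a time goes back to \citet{carpentier2016}, and \citet{abbasi2018} use arms whose quality shows only late. \citet{dang2024} separate deterministic from randomized maximum selection in a different model, with corrupted elements.

\section{Problem Formulation}\label{sec:problem}

Let $2\le k\le n$ and $\Qk=\{Q\subseteq[n]:2\le|Q|\le k\}$. The $t$-th query of $Q\in\Qk$ reveals an observation $o_{i|Q}(t)$ for each $i\in Q$. A given statistic, such as the empirical mean, turns the first $t$ of these observations into a real number $s_{i|Q}(t)$. An \emph{instance} $\mathbf s$ fixes all observations in advance, so the adversary is oblivious.

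\paragraph{Best arm.}
All instances satisfy the two assumptions of \citet{brandt2022}.
\begin{itemize}
\item[(A1)] The limit $S_{i|Q}=\lim_{t\to\infty}s_{i|Q}(t)$ exists for all $Q\in\Qk$ and $i\in Q$.
\item[(A2)] There is an arm $i^*$ with $\Delta_{j|Q}:=S_{i^*|Q}-S_{j|Q}>0$ for all $j\ne i^*$ and all $Q\in\Qk$ containing $i^*$ and $j$.
\end{itemize}
The arm $i^*$ is the \emph{generalized Condorcet winner} (GCW). We call the other arms its \emph{rivals}. The rivals may be ordered differently in every set.

\paragraph{Goal.}
A possibly randomized algorithm is \emph{$\delta$-correct with budget $B$} on a class $\Sc$ of instances if, on each of them, it makes at most $B$ queries and returns $i^*$ with probability at least $1-\delta$. We write $B^*(\Sc,\delta)$ for the least $B$ for which such an algorithm exists. The case $\delta=0$ includes deterministic algorithms. In that case \eqref{eq:Phi} is read as $L=n$ and $\Phi=n/k$.

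\paragraph{Problem characteristics.}
The convergence rate on $Q$ is $\bar\gamma_Q(t)=\max_{i\in Q}\sup_{t'\ge t}|s_{i|Q}(t')-S_{i|Q}|$. The \emph{separation times} of a rival $j$ are
\[
\tau_{j|Q}=\min\{t\in\N:\bar\gamma_Q(t)<\Delta_{j|Q}/2\},\qquad
\tau_j=\max_{Q\in\Qk:\ i^*,j\in Q}\tau_{j|Q},
\]
where $\N=\{1,2,\dots\}$. Thus $\tau_{j|Q}$ is the quantity $\bar\gamma_Q^{-1}(\Delta_{j|Q}/2)$ of \citet{brandt2022}.\footnote{We read $\bar\gamma_Q^{-1}$ as the quasi-inverse of $\bar\gamma_Q$, which is how it enters their proof, and use a strict inequality to exclude ties. We apply this convention to their bounds as well as to ours.} Our upper bounds use only the consequence
\begin{equation}\label{eq:sep}
s_{i^*|Q}(t)>s_{j|Q}(t)\qquad\text{for all }t\ge\tau_{j|Q},
\end{equation}
so they remain true for any smaller positive integers with this property. The sorted values $\tau_{(1)}\ge\dots\ge\tau_{(n-1)}$ of the $\tau_j$ form the \emph{profile} of the instance, and its \emph{complexity} is
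\[
H=\max\Big\{\tau_{(1)},\ \frac1k\sum_{j\ne i^*}\tau_j\Big\}.
\]
We always have $\frac{n-1}{k}\le H\le\frac nk\tau_{(1)}$.

To compare with CSE, let $f$ be an elimination rule that keeps $f(x)\in\{1,\dots,x-1\}$ out of $x$ arms. For $Q\ni i^*$, let $T_f(Q)$ be the $f(|Q|)$-th largest of the values $\tau_{j|Q}$, $j\in Q\setminus\{i^*\}$, and put $T_f=\max_{Q\ni i^*}T_f(Q)$. For $f\equiv1$ this is $\tau_{(1)}$. Theorem~4.1 of \citet{brandt2022} states that CSE succeeds once the budget exceeds
\begin{equation}\label{eq:old}
R^{\mathrm{CSE}}\max_r P_r^{\mathrm{CSE}}\,T_f(Q_r),
\end{equation}
where $R^{\mathrm{CSE}}$ is the number of rounds, $P_r^{\mathrm{CSE}}$ is the number of groups in round $r$, and $Q_r$ is the group containing $i^*$. Without control over these groups, \eqref{eq:old} yields the explicit guarantee $R^{\mathrm{CSE}}\lceil n/k\rceil T_f$.

\section{Lower Bounds}\label{sec:lower}

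For a non-increasing vector $\mathbf v\in\N^{n-1}$, let $\Sc(\mathbf v)$ be the class of instances with $\tau_{(l)}\le v_l$ for all $l$, and let $H(\mathbf v)=\max\{v_1,\frac1k\sum_lv_l\}$. Let $\Sc_h$ be the class of instances with $H\le h$.

\begin{Thm}\label{thm:lower}
Let $\delta\in[0,1/4]$.
\begin{itemize}
\item[(i)] For every $\mathbf v$, we have $B^*(\Sc(\mathbf v),\delta)\ge H(\mathbf v)/8$.
\item[(ii)] For every $h\ge2n/k$, we have $B^*(\Sc_h,\delta)\ge\Phi h/240$.
\item[(iii)] For $\mathbf v=(T,\dots,T)$, we have $B^*(\Sc(\mathbf v),0)\ge\big\lceil\frac{n-1}{k-1}\big\rceil T$.
\end{itemize}
Parts (i) and (ii) hold even if the statistic is the empirical mean of rewards in $[-1,1]$.
\end{Thm}

The proof is in Appendix~\ref{app:lower}. The condition on $h$ is mild, because $\Sc_h$ is empty for $h<(n-1)/k$. The lower bound of \citet{brandt2022} concerns classes with prescribed limits and convergence rates, so it is not formally comparable with ours. It involves a minimum over all sets and arms, whereas every rival contributes to the bound in (i).

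\section{Algorithms}\label{sec:algos}

We first describe the algorithms and then compare their budgets with Theorem~\ref{thm:lower} and with CSE.

\subsection{Generalized Condorcet Winner Identification}

To \emph{play $Q$ with length $b$} means to query $Q$ another $b$ times and read off its current statistics. By convention, all arms tie in a play of length $0$.

\paragraph{Knockout.}
Algorithm~\ref{alg:ko} is an ordinary tournament built from the elimination step of CSE. It gives the same length to every set, while CSE gives the same budget to every round.

\begin{algorithm}[ht]
\caption{$\mathrm{Knockout}(\A,f,b)$}\label{alg:ko}
\begin{algorithmic}[1]
\WHILE{$|\A|>1$}
\STATE Choose any $Q\subseteq\A$ of size $\min\{k,|\A|\}$ and play it with length $b$
\STATE Keep the $f(|Q|)$ arms of $Q$ with the largest statistics (ties broken arbitrarily) and delete the other arms of $Q$ from $\A$
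\ENDWHILE
\STATE \textbf{return} the arm in $\A$, or an arbitrary arm if $\A=\emptyset$
\end{algorithmic}
\end{algorithm}

\paragraph{Combinatorial Successive Voting.}
Our main algorithm, Combinatorial Successive Voting (CSV), has two integer parameters, a number of ballots $d\ge1$ and a threshold $M\ge8$. Define
\[
P_1=\lceil n/k\rceil,\qquad P_{r+1}=\lceil2P_r/3\rceil,\qquad m_r=kP_r,\qquad R=|\{r:P_r>M\}|.
\]
In each of the $R$ rounds, an active arm meets $d(k-1)$ random opponents and survives if it is defeated in at most a quarter of these encounters. Dummy elements make all blocks equally large. They are never queried and never defeat an arm. A knockout among the last survivors determines the output.

\begin{algorithm}[ht]
\caption{Combinatorial Successive Voting (CSV)}\label{alg:csv}
\textbf{Input:} arms $[n]$, subset size $k$, budget $B$, parameters $d$ and $M$\\
\textbf{Initialization:} $\A_1\leftarrow[n]$, \ $b_r\leftarrow\lfloor B/(2dRP_r)\rfloor$ for $r\le R$, \ $b_{\mathrm{fin}}\leftarrow\lfloor B/(4M)\rfloor$
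\begin{algorithmic}[1]
\FOR{$r=1,\dots,R$}
\STATE Pad $\A_r$ with dummies to size $m_r$, and set $D_i\leftarrow0$ for all arms $i\in\A_r$
\FOR{each of $d$ ballots}
\STATE Draw a fresh, uniformly random partition of the padded set into $P_r$ blocks of size $k$
\FOR{each block whose set $Q$ of real arms has $|Q|\ge2$}
\STATE Play $Q$ with length $b_r$
\STATE For each $i\in Q$, add $|\{j\in Q\setminus\{i\}:s_{j|Q}\ge s_{i|Q}\}|$ to its number of defeats $D_i$
\ENDFOR
\ENDFOR
\STATE $\A_{r+1}\leftarrow\{i\in\A_r:D_i\le d(k-1)/4\}$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\mathrm{Knockout}(\A_{R+1},f\equiv1,b_{\mathrm{fin}})$
\end{algorithm}

Three features lead to the factor $\Phi$. First, a rival $j$ can defeat $i^*$ only while $b_r<\tau_j$. In those rounds many arms are active, so $j$ rarely meets $i^*$. Second, one ballot supplies $k-1$ random opponents, so about $1+\ln(1/\delta)/k$ ballots suffice. Third, voting stops when $\mathcal O(L)$ arms remain, because an error-free knockout is then affordable.

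\subsection{Theoretical Guarantees}

The following theorem is our main result. The proofs for this section are in Appendix~\ref{app:upper}.

\begin{Thm}\label{thm:main}
Let $\delta\in[0,1/4]$ and $d=M=\lceil8L/k\rceil$. Then CSV makes at most $B$ queries. On every instance satisfying (A1) and (A2), it returns $i^*$ with probability at least $1-\delta$ provided that
\[
B\ \ge\ 10^4\,\Phi H\ =\ 10^4\cdot\frac Lk\ln\frac{en}{L}\cdot\max\Big\{\tau_{(1)},\ \frac1k\sum_{j\ne i^*}\tau_j\Big\}.
\]
\end{Thm}

We have not optimized the constant. Together with Theorem~\ref{thm:lower}(ii), this settles the minimax budget.

\begin{Cor}\label{cor:minimax}
For all $2\le k\le n$, $\delta\in[0,1/4]$ and $h\ge2n/k$,
\[
\Phi h/240\ \le\ B^*(\Sc_h,\delta)\ \le\ 10^4\,\Phi h.
\]
In particular, $B^*(\Sc_h,\delta)=\Theta(h\ln(en/k))$ for $e^{-k}\le\delta\le1/4$, while $B^*(\Sc_h,0)=\Theta(hn/k)$.
\end{Cor}

As an example, suppose that one rival $j$ has $\tau_j=\tau_{j|\{i^*,j\}}=T\ge n/k$ and that all others have separation time $1$. Then $T_f=T$ for every $f$, so each explicit guarantee for CSE is at least $Tn/k$. On the other hand $H\le2T$, and CSV needs only $\mathcal O(T\ln(en/k))$ queries for constant $\delta$. The bound \eqref{eq:old} can be smaller than ours if the groups happen to be favorable. By Corollary~\ref{cor:minimax}, however, no deterministic partition rule avoids a budget of order $hn/k$ on all of $\Sc_h$.

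The factor $\ln(en/k)$ is essentially the price of not knowing the profile. If a bound on the profile is known, the lengths can be tuned to it.

\begin{Thm}\label{thm:known}
For every $\mathbf v$ and $\delta\in(0,1/4]$, CSV with suitably chosen lengths shows that
\[
B^*(\Sc(\mathbf v),\delta)=\mathcal O\Big(H(\mathbf v)\Big(1+\frac{\ln(1/\delta)+\ln\ln(en/k)}{k}\Big)\Big).
\]
\end{Thm}

Hence Theorem~\ref{thm:lower}(i) is tight for \emph{every} profile once $k\ge\ln(1/\delta)+\ln\ln(en/k)$.

We turn to guarantees in terms of $T_f$, which need only an elementary argument. Let $K_f$ be the number of sets played by Knockout on $[n]$. It depends only on $n$, $k$ and $f$.

\begin{Thm}\label{thm:ko}
$\mathrm{Knockout}([n],f,\lfloor B/K_f\rfloor)$ returns $i^*$ whenever $B\ge K_fT_f$. This gives the last column of Table~\ref{tab:compare}. In particular, for $\mathbf v=(T,\dots,T)$,
\[
B^*(\Sc(\mathbf v),0)=\Big\lceil\frac{n-1}{k-1}\Big\rceil T.
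\]
\end{Thm}

\begin{table}[ht]
\caption{Sufficient budgets for the three elimination rules of \citet{brandt2022}.}\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
$f(x)$ & CSE & Knockout\\
\midrule
$1$ (CSWS) & $\lceil\frac nk\rceil(\lceil\log_kn\rceil+1)\,T_f$ & $\lceil\frac{n-1}{k-1}\rceil\,T_f$\\
$x-1$ (CSR) & $\lceil\frac nk\rceil(\lceil\log_{1-1/k}\frac1n\rceil+k-1)\,T_f$ & $(n-1)\,T_f$\\
$\lceil x/2\rceil$ (CSH) & $\lceil\frac nk\rceil(\lceil\log_2n\rceil+\lceil\log_2k\rceil)\,T_f$ & $(\frac{3n}k+\lceil\log_2k\rceil)\,T_f$\\
\bottomrule
\end{tabular}
\end{table}

The learner does not have to know which of these guarantees is best.

\begin{Cor}\label{cor:all}
Let $\delta\in[0,1/4]$. A single algorithm with inputs $n,k,B,\delta$ makes at most $B$ queries and returns $i^*$ with probability at least $1-\delta$ whenever $B\ge7\min\{10^4\,\Phi H,\ \min_fK_fT_f\}$, where $f$ ranges over the rules in Table~\ref{tab:compare}.
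\end{Cor}

\section{Applications to Stochastic Settings}\label{sec:stoch}

Now suppose that each query of $Q$ returns an independent draw from a distribution that depends on $Q$, and that the means $S_{i|Q}$ satisfy (A2). Put $\Delta_j=\min_{Q\ni i^*,j}\Delta_{j|Q}$ and $\Delta_{\min}=\min_j\Delta_j$. For $\delta\in(0,1/4]$ we run CSV with $M=8$ and $d=\lceil8\ln(2/\delta)\rceil$. The statistic of a play is the empirical mean of the observations from that play alone. Below, $C$ denotes an absolute constant. The proofs are in Appendix~\ref{app:stoch}.

\textbf{Numerical feedback.}
The rewards within one query may be arbitrarily dependent.

\begin{Cor}\label{cor:num}
Suppose that all rewards are $\sigma$-sub-Gaussian. Then CSV returns $i^*$ with probability at least $1-\delta$ if
\[
B\ge C\bigg[\Big(1+\frac{\sigma^2}{\Delta_{\min}^2}\Big)\ln\frac k\delta+\frac{\ln(n/k)\ln(1/\delta)}{k}\sum_{j\ne i^*}\Big(1+\frac{\sigma^2}{\Delta_j^2}\Big)\bigg].
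\]
\end{Cor}

Corollary~5.1 of \citet{brandt2022} has $n/k$ times a worst-case gap term in place of this sum.

\textbf{Preference feedback.}
Under winner feedback, exactly one arm of $Q$ receives the observation $1$ and the others receive $0$. The means $S_{i|Q}$ are then winning probabilities. They sum to one, so only a few of them can exceed $16/k$. Most comparisons therefore have a small variance relative to their gap, and voting can afford to lose the remaining ones.

\begin{Cor}\label{cor:pref}
Under winner feedback, CSV returns $i^*$ with probability at least $1-\delta$ if
\[
B\ge C\ln\frac1\delta\,\bigg[\frac1{\Delta_{\min}^2}+\frac{\ln(n/k)}{k}\sum_{j\ne i^*}\Big(\frac1{k\Delta_j^2}+\frac1{\Delta_j}\Big)\bigg].
\]
\end{Cor}

If $\Delta_{\min}\ge\eps$ and $\eps\le1/k$, a budget of $\mathcal O\big((1+\frac n{k^2}\ln\frac nk)\,\eps^{-2}\ln\frac1\delta\big)$ suffices. Corollary~5.2 of \citet{brandt2022} gives $n/(k\eps^2)$ up to logarithms, an order they regard as nearly optimal in view of \citet{haddenhorst2021}. This assessment is accurate for bounded $k$, but it cannot hold uniformly in $k$. For $k=\sqrt n$, the two bounds differ by a factor of about $\sqrt n$. A standard change of measure shows that our rate is optimal up to the factor $\ln(en/k)$.

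\begin{Prop}\label{prop:pref}
Let $0<\eps\le1/k$ and $\delta\in(0,1/4]$. Every algorithm that is $\delta$-correct on all winner feedback instances with $\Delta_{\min}\ge\eps$ needs a budget of $\Omega\big((1+n/k^2)\,\eps^{-2}\ln(1/\delta)\big)$.
\end{Prop}

\section{Future Work}

For a known profile and small $k$, a gap remains between Theorem~\ref{thm:lower}(i) and Theorem~\ref{thm:known}. For constant $\delta$ it is doubly logarithmic. It is also open whether the budget of Theorem~\ref{thm:main} can be reached without receiving $\delta$ as an input. Furthermore, $H$ ignores the information in sets that do not contain $i^*$, which \citet{saad2026} exploit for stochastic duels. A similar refinement for $k>2$ would be of interest. Our results are purely theoretical, and practical values for $d$ and $M$ should be determined by experiments.

\appendix

\section{List of Symbols}

\begin{tabular}{ll}
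\toprule
$n$, $k$, $B$, $\delta$ & number of arms, maximal set size, budget, error probability\\
$\tau_{j|Q}$, $\tau_j$, $\tau_{(l)}$ & separation time of $j$ in $Q$, its maximum over $Q$, the $l$-th largest $\tau_j$\\
$H$ & complexity $\max\{\tau_{(1)},\frac1k\sum_j\tau_j\}$\\
$L$, $\Phi$ & $\min\{n,k+\ln(1/\delta)\}$ and $\frac Lk\ln\frac{en}L$\\
$\Sc(\mathbf v)$, $\Sc_h$ & instances with profile at most $\mathbf v$, instances with $H\le h$\\
$T_f$, $K_f$ & worst-case time for rule $f$, number of sets played by Knockout\\
$d$, $M$, $R$ & ballots per round, threshold and number of rounds of CSV\\
$\A_r$, $P_r$, $m_r$, $b_r$ & active arms, number of blocks, padded size and length in round $r$\\
\bottomrule
\end{tabular}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

All three parts use the same rewards. Let $a_j=4^{j-n}\in(0,1]$. In the base instance $\mathbf s^1$, we set $o_{j|Q}(t)=-a_j$ for all $j$, $Q$ and $t$.

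For $i\ge2$ and a vector $\theta=(\theta_1,\dots,\theta_{i-1})$ of non-negative integers, the instance $\mathbf s^{i,\theta}$ differs from $\mathbf s^1$ only in the rewards of arm $i$ in sets $Q\ni i$ with $\min Q<i$. For such a set, let
\[
\rho_Q=\min\{\theta_j:j\in Q,\ j<i\},\qquad
o_{i|Q}(t)=\begin{cases}-a_i,&t\le\rho_Q,\\ +a_i,&t>\rho_Q.\end{cases}
\]

\begin{Le}\label{le:inst}
Let the statistic be the empirical mean. Then $\mathbf s^1$ has GCW $1$ and all its separation times equal $1$. The instance $\mathbf s^{i,\theta}$ has GCW $i$, with $\tau_j=1$ for $j>i$ and $\tau_j\le\max\{1,4\theta_j\}$ for $j<i$.
\end{Le}

\begin{proof}
On an unmodified set we have $\bar\gamma_Q\equiv0$, and the arm with the smallest index is strictly best. This covers $\mathbf s^1$, as well as the sets with $\min Q=i$ in $\mathbf s^{i,\theta}$. On a modified set,
\[
S_{i|Q}=a_i,\qquad\Delta_{j|Q}=a_i+a_j,\qquad\bar\gamma_Q(t)=2a_i\min\{1,\rho_Q/t\}.
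\]
If $j>i$, then $\Delta_{j|Q}/2\ge5a_i/2>\bar\gamma_Q(1)$. If $j<i$, then $\rho_Q\le\theta_j$, and at $t=\max\{1,4\theta_j\}$ we have $\bar\gamma_Q(t)\le a_i/2<\Delta_{j|Q}/2$.
\end{proof}

In particular, $\mathbf s^1$ belongs to all classes in Theorem~\ref{thm:lower}. Let $\Alg$ be $\delta$-correct with budget $B$ on the class $\Sc$ under consideration, where $\delta\le1/4$. We view it as a deterministic algorithm with a random seed $\omega$. The following functions of $\omega$ all refer to its run \emph{on $\mathbf s^1$}. Let $B_Q$ be the number of queries of $Q$, and put
\[
B_i=\sum_{Q\ni i}B_Q,\qquad x_{ij}=\max_{Q\ni i,j}B_Q,\qquad
\mathcal E_i(u)=\{\Alg\text{ returns }1\text{ and }B_i\le u\}.
\]
Since each set has at most $k$ elements,
\begin{equation}\label{eq:count}
x_{ij}\le B_i\le B,\qquad\sum_{j<i}x_{ij}\le kB_i,\qquad\sum_iB_i\le kB.
\end{equation}

\begin{Le}\label{le:hide}
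Let $i\ge2$ and $u>0$.
\begin{itemize}
\item[(i)] If $\theta_j\ge x_{ij}(\omega)$ for all $j<i$, then the runs with seed $\omega$ on $\mathbf s^1$ and $\mathbf s^{i,\theta}$ coincide.
\item[(ii)] If $\mathbf s^{i,\theta}\in\Sc$ for $\theta=(\lfloor u\rfloor,\dots,\lfloor u\rfloor)$, then $\P(\mathcal E_i(u))\le1/4$.
\item[(iii)] If $\P(\mathcal E_i(u))\le1/4$, then $\E[B_i]\ge u/2$.
\end{itemize}
\end{Le}

\begin{proof}
(i) The assumption gives $B_Q\le\rho_Q$ for every modified set $Q$. Every observation made on $\mathbf s^1$ thus has the same value in $\mathbf s^{i,\theta}$, and the claim follows by induction over the queries.

(ii) On $\mathcal E_i(u)$, the integers $x_{ij}$ are at most $\lfloor u\rfloor$. By (i), $\Alg$ then returns the wrong arm $1$ on $\mathbf s^{i,\theta}$. This has probability at most $\delta\le1/4$.

(iii) On $\mathbf s^1$ the output is $1$ with probability at least $3/4$. Hence $\P(B_i>u)\ge3/4-1/4$.
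\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (i): Arbitrary Profiles}

For $i\ge2$ let $u=v_{i-1}/4$ and $\theta=(\lfloor u\rfloor,\dots,\lfloor u\rfloor)$. By Lemma~\ref{le:inst}, $i-1$ rivals in $\mathbf s^{i,\theta}$ have separation time at most $v_{i-1}$, and the others have separation time $1$. So $\mathbf s^{i,\theta}\in\Sc(\mathbf v)$, and Lemma~\ref{le:hide} gives $\E[B_i]\ge v_{i-1}/8$. By \eqref{eq:count}, we obtain $B\ge v_1/8$ and $kB\ge\sum_lv_l/8$.\qed

\subsection{Proof of Theorem~\ref{thm:lower} (ii): Bounded Complexity}

Call $\theta$ \emph{admissible} if $\max_j\theta_j\le h/4$ and $\sum_j\theta_j\le kh/8$. In this case Lemma~\ref{le:inst} and $h\ge2n/k$ yield $\tau_{(1)}\le h$ and $\sum_j\tau_j\le n+kh/2\le kh$, so that $\mathbf s^{i,\theta}\in\Sc_h$.

Let $\ell=\ln(1/\delta)\in(0,\infty]$. Fix $i\ge2$ and put
\[
u_i=\frac h{40}\min\Big\{1,\frac Li\Big\}.
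\]
We claim that $\P(\mathcal E_i(u_i))\le1/4$.

\medskip\noindent\textbf{Case 1: $\ell\le4k$.}
Here $L\le5k$, and so $iu_i\le kh/8$. The constant vector with entries $\lfloor u_i\rfloor$ is admissible, and Lemma~\ref{le:hide}(ii) proves the claim.

\medskip\noindent\textbf{Case 2: $\ell>4k$.}
We draw $\theta$ at random. Let $Z_1,\dots,Z_{i-1}$ be exponential random variables with mean $\mu=kh/(20i)$, independent of each other and of $\omega$. Set $\theta_j=\lfloor\min\{h/4,Z_j\}\rfloor$.

Fix a seed $\omega\in\mathcal E_i(u_i)$. By \eqref{eq:count}, the integers $x_{ij}$ satisfy $x_{ij}\le u_i\le h/4$ and $\sum_{j<i}x_{ij}\le ku_i$. The event $\mathcal F=\{Z_j\ge x_{ij}\text{ for all }j<i\}$ therefore implies $\theta_j\ge x_{ij}$ for all $j<i$. Its probability is
\[
\exp\Big(-\frac1\mu\sum_{j<i}x_{ij}\Big)\ge\exp\Big(-\frac{20\,iu_i}{h}\Big)\ge e^{-L/2}.
\]
Conditionally on $\mathcal F$, the variables $Z_j-x_{ij}$ are again exponential with mean $\mu$. By Markov's inequality, their sum is at most $2i\mu=kh/10$ with conditional probability at least $1/2$. When this happens,
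\[
\sum_{j<i}\theta_j\le ku_i+\frac{kh}{10}\le\frac{kh}{40}+\frac{kh}{10}=\frac{kh}8 .
\]
By Lemma~\ref{le:hide}(i), we have shown the following for each $\omega\in\mathcal E_i(u_i)$. With probability at least $\frac12e^{-L/2}$ over $\theta$, the vector $\theta$ is admissible and $\Alg$ with seed $\omega$ errs on $\mathbf s^{i,\theta}$. On the other hand, for each fixed admissible $\theta$ the error probability over $\omega$ is at most $\delta$. Averaging in both orders gives
\[
\tfrac12e^{-L/2}\,\P(\mathcal E_i(u_i))\le\delta .
\]
If $\delta=0$, the claim follows. Otherwise $L\le k+\ell\le5\ell/4$ and $\ell>8$, so that $\P(\mathcal E_i(u_i))\le2e^{-3\ell/8}\le2e^{-3}<1/4$.

\medskip\noindent\textbf{Summation.}
The function $g(x)=\min\{1,L/x\}$ is non-increasing, and $g(2)=1$ because $L\ge k\ge2$. Hence
\[
L\ln\frac{en}L=\int_0^ng(x)\,dx\le2+\sum_{i=2}^{n-1}g(i)\le3\sum_{i=2}^ng(i).
\]
The claim, Lemma~\ref{le:hide}(iii) and \eqref{eq:count} now give
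\[
kB\ge\sum_{i=2}^n\E[B_i]\ge\frac h{80}\sum_{i=2}^ng(i)\ge\frac h{240}\,L\ln\frac{en}L ,
\]
which is the assertion.\qed

\subsection{Proof of Theorem~\ref{thm:lower} (iii): Zero Error}

Let the statistic be the maximum of the observed rewards, and take $\theta=(T-1,\dots,T-1)$. The limits are the same as before, and $\bar\gamma_Q(T)=0$ for all $Q$. Thus $\mathbf s^1$ and all $\mathbf s^{i,\theta}$ lie in $\Sc(\mathbf v)$.

Lemma~\ref{le:hide}(i) does not depend on the statistic. Since $\Alg$ has error probability zero, it shows that almost surely each $i\ge2$ has some $j<i$ with $x_{ij}\ge T$. In other words, each $i\ge2$ is a non-minimal element of a set $Q$ with $B_Q\ge T$. A set has at most $k-1$ non-minimal elements, so there are at least $\lceil(n-1)/(k-1)\rceil$ such sets.\qed

\section{Proofs for Section~\ref{sec:algos}}\label{app:upper}

We begin with two lemmas that hold for all $d\ge1$ and $M\ge8$. Write $N=d(k-1)$ and $q=\lfloor N/4\rfloor+1$. For $r\le R$ we have $P_r\ge9$ and $m_r\ge18$, and hence
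\begin{equation}\label{eq:m}
m_r-1\ge\tfrac{17}{18}\,kP_r .
\end{equation}

\begin{Le}\label{le:rounds}
The following statements hold for arbitrary feedback.
\begin{itemize}
\item[(i)] We have $|\A_r|\le m_r$ for all $r\le R+1$, so CSV is well defined.
\item[(ii)] The final knockout plays at most $2M$ sets, and CSV makes at most $B$ queries.
\item[(iii)] For every $x>0$,
\[
\sum_{r\le R:\,P_r>x}\frac1{P_r}\le\frac4x\qquad\text{and}\qquad\sum_{r\le R:\,P_r\le x}P_r\le4x.
\]
\item[(iv)] If $R\ge1$, then $R\le3.5\ln\frac{8n}{kM}$.
\end{itemize}
\end{Le}

\begin{proof}
(i) The case $r=1$ is clear. Suppose that $|\A_r|\le m_r$, and charge each dummy one defeat for each of its block mates in each ballot. Every pair within a block then produces at least one defeat, so there are at least $m_rN/2$ defeats in total. No element has more than $N$ defeats, and the $y=|\A_{r+1}|$ survivors have at most $N/4$ each. Therefore
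\[
yN/4+(m_r-y)N\ge m_rN/2,
\]
which gives $y\le2m_r/3\le m_{r+1}$.

(ii) The voting rounds use at most $\sum_{r\le R}dP_rb_r\le B/2$ queries. At most $kP_{R+1}\le kM$ arms remain. The knockout therefore plays at most $\lceil(kM-1)/(k-1)\rceil\le2M$ sets, at a cost of at most $2Mb_{\mathrm{fin}}\le B/2$.

(iii) For $r\le R$ we have $P_{r+1}\le(2P_r+2)/3\le\frac34P_r$. Both sums are thus dominated by geometric series with ratio $3/4$.

(iv) We have $M<P_R\le(3/4)^{R-1}\cdot2n/k$. As $1/\ln(4/3)<3.5$, this gives $R\le1+3.5\ln\frac{2n}{kM}\le3.5\ln\frac{8n}{kM}$.
\end{proof}

\begin{Le}\label{le:survive}
Let the lengths $b_r$ be arbitrary fixed non-negative integers, and put $w_r=|\{j\ne i^*:\tau_j>b_r\}|$. For every $r\le R$,
\[
\P(i^*\in\A_r,\ i^*\notin\A_{r+1})\le(12\,w_r/m_r)^q .
\]
\end{Le}

\begin{proof}
Condition on the history before round $r$ and assume that $i^*\in\A_r$. Call a rival $j$ \emph{slow} if $\tau_j>b_r$. By \eqref{eq:sep}, only slow rivals can defeat $i^*$ in this round, whether or not the set in question was played before. Put $p=w_r/(m_r-1)$. If $p\ge1$ the assertion is trivial, so let $p<1$.

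In each ballot, list the $k-1$ block mates of $i^*$ in random order. This defines $N$ positions. The positions of one ballot form a uniform sample without replacement from $m_r-1$ elements, at most $w_r$ of which are slow, and different ballots are independent. Hence any $q$ given positions are all occupied by slow rivals with probability at most $p^q$.

Elimination of $i^*$ requires at least $q$ defeats. By a union bound, $q>N/4$ and \eqref{eq:m}, its probability is at most
\[
\binom Nq p^q\le\Big(\frac{eNp}{q}\Big)^q\le(4ep)^q\le\Big(\frac{12\,w_r}{m_r}\Big)^q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The budget is respected by Lemma~\ref{le:rounds}(ii). From $k\le L\le n$ we get $8\le d\le9L/k\le9\Phi$. Thus $B\ge4M\tau_{(1)}$, and so $b_{\mathrm{fin}}\ge\tau_{(1)}$. By \eqref{eq:sep}, the knockout returns $i^*$ whenever $i^*\in\A_{R+1}$.

If $R=0$, the algorithm is therefore always correct. This includes the case $L=n$, in which $P_1\le M$. So assume that $R\ge1$ and $L=k+\ln(1/\delta)<n$.

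Since $\tau_j$ is an integer, $\tau_j>b_r$ implies $\tau_j>B/(2dRP_r)$, that is, $P_r>B/(2dR\tau_j)$. We exchange the order of summation and apply Lemma~\ref{le:rounds}(iii):
\[
\sum_{r\le R}\frac{w_r}{m_r}
=\frac1k\sum_{j\ne i^*}\ \sum_{r\le R:\,\tau_j>b_r}\frac1{P_r}
\le\frac1k\sum_{j\ne i^*}\frac{8dR\tau_j}{B}
\le\frac{8dRH}{B}.
\]
For non-negative numbers $y_r$ we have $\sum_ry_r^q\le(\sum_ry_r)^q$. Lemma~\ref{le:survive} thus yields
\[
\P(i^*\notin\A_{R+1})\le\Big(\frac{96\,dRH}{B}\Big)^q .
\]
By Lemma~\ref{le:rounds}(iv) and $kM\ge8L$, we have $R\le3.5\ln(n/L)$, and hence $dR\le31.5\,\Phi$. The base of the power is therefore at most $3024/10^4<1/e$. The exponent satisfies
\[
q>\frac{d(k-1)}4\ge\frac14\cdot\frac{8L}k\cdot\frac k2=L\ge\ln\frac1\delta .
\]
So the error probability is at most $\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:known}}

Run CSV with
\[
M=8,\qquad d=\Big\lceil\frac{4\ln((R+1)/\delta)}{k-1}\Big\rceil,\qquad b_r=v_{\lceil m_r/36\rceil},\qquad b_{\mathrm{fin}}=v_1 .
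\]
The number $R$ does not depend on $d$, and the index of $b_r$ is at most $n-1$ because $m_r\le2n$. On any instance in $\Sc(\mathbf v)$ we have $w_r\le\lceil m_r/36\rceil-1<m_r/36$. By Lemma~\ref{le:survive}, $i^*$ is eliminated during voting with probability at most $R\,3^{-q}\le\delta$. Otherwise it wins the knockout.

To bound the cost, let $c_t=|\{l:v_l\ge t\}|$ for $t\in\N$. Then $b_r\ge t$ holds if and only if $P_r\le36c_t/k$. Lemma~\ref{le:rounds}(iii) gives
\[
\sum_{r\le R}P_rb_r=\sum_{t\ge1}\ \sum_{r\le R:\,P_r\le36c_t/k}P_r\le\frac{144}k\sum_{t\ge1}c_t=\frac{144}k\sum_lv_l .
\]
The number of queries is thus at most $(144d+16)H(\mathbf v)$. The claim follows because $R+1\le3.5\ln(en/k)$ by Lemma~\ref{le:rounds}(iv).\qed

\subsection{Proofs of Theorem~\ref{thm:ko} and Corollary~\ref{cor:all}}

\begin{proof}[Proof of Theorem~\ref{thm:ko}]
Each play has length at least $T_f$. By \eqref{eq:sep}, at most $f(|Q|)-1$ rivals in a set $Q\ni i^*$ have a statistic at least as large as that of $i^*$. Hence $i^*$ is never deleted.

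It remains to count the plays. For $f\equiv1$, every play except possibly the last deletes $k-1$ arms, so $K_f=\lceil(n-1)/(k-1)\rceil$. For $f(x)=x-1$, every play deletes one arm, so $K_f=n-1$. For $f(x)=\lceil x/2\rceil$, a play of size $k$ deletes $\lfloor k/2\rfloor\ge k/3$ arms. There are at most $3n/k$ such plays, followed by at most $\lceil\log_2k\rceil$ smaller ones. The final identity follows from the case $f\equiv1$ and Theorem~\ref{thm:lower}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Run CSV and the three knockouts with budget $B/7$ each. Earlier queries do not affect their guarantees, because \eqref{eq:sep} holds at all later times. With probability at least $1-\delta$, the arm $i^*$ is among the at most four outputs. Reduce these to one arm by at most three plays of pairs, each with length $\lfloor B/7\rfloor$, keeping the arm with the larger statistic. Both $H$ and each $T_f$ are at least $\max_j\tau_{j|\{i^*,j\}}$, the latter because $f(2)=1$. So $i^*$ wins every pair that contains it.
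\end{proof}

\section{Proofs for Section~\ref{sec:stoch}}\label{app:stoch}

Recall that $M=8$ and $d=\lceil8\ln(2/\delta)\rceil\ge8$. By Lemma~\ref{le:rounds}, we have $R\le3.5\ln(n/k)$, and the final knockout plays at most $16$ sets with length $b_{\mathrm{fin}}=\lfloor B/32\rfloor$.

\begin{Le}\label{le:stoch}
Let $\lambda_j\ge1$ for $j\ne i^*$. Suppose that in every $Q\ni i^*$ at most $(k-1)/8$ rivals are marked as \emph{exceptional}, and that each other rival $j\in Q$ defeats $i^*$ in a play of length $b$ with probability at most $e^{-b/\lambda_j}$, for every $b$. Put $\Lambda=\frac1k\sum_j\lambda_j$. If $B\ge3000\,dR\Lambda$, then $\P(i^*\notin\A_{R+1})\le\delta/2$.
\end{Le}

\begin{proof}
We may assume that $R\ge1$. Condition on the history before round $r$, with $i^*\in\A_r$. Let $(k-1)Y_u$ be the number of defeats of $i^*$ by non-exceptional rivals in ballot $u$. The variables $Y_1,\dots,Y_d\in[0,1]$ are independent. An active rival shares a block with $i^*$ with probability $(k-1)/(m_r-1)$, so
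\[
\E[Y_u]\le p_r:=\frac1{m_r-1}\sum_{j\ne i^*}e^{-b_r/\lambda_j}.
\]
Exceptional rivals cause at most $N/8$ defeats. Elimination of $i^*$ therefore requires $\sum_uY_u>d/8$. The Chernoff bound $\P(\sum_uY_u\ge a)\le(e\,dp_r/a)^a$ shows that this has probability at most $(8ep_r)^{d/8}$. Since $d/8\ge1$,
\begin{equation}\label{eq:stoch}
\P(i^*\notin\A_{R+1})\le\Big(8e\sum_{r\le R}p_r\Big)^{d/8}.
\end{equation}

Put $x_j=B/(2dR\lambda_j)$. As $\lambda_j\ge1$, we have $b_r/\lambda_j\ge x_j/P_r-1$. The inequality $e^{-y}\le\min\{1,y^{-2}\}$ for $y>0$ and Lemma~\ref{le:rounds}(iii) give
\[
\sum_{r\le R}\frac{e^{-b_r/\lambda_j}}{P_r}
\le e\bigg(\sum_{r\le R:\,P_r>x_j}\frac1{P_r}+\sum_{r\le R:\,P_r\le x_j}\frac{P_r}{x_j^2}\bigg)\le\frac{8e}{x_j}.
\]
With \eqref{eq:m}, it follows that $\sum_rp_r\le\frac{18}{17}\cdot16e\,dR\Lambda/B\le47/3000$. The base in \eqref{eq:stoch} is thus below $1/e$, and $e^{-d/8}\le\delta/2$.
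\end{proof}

\subsection{Numerical Feedback: Proof of Corollary~\ref{cor:num}}

The difference of two $\sigma$-sub-Gaussian variables is $2\sigma$-sub-Gaussian, whatever their dependence. A rival $j$ therefore defeats $i^*$ in a play of length $b$ with probability at most $\exp(-b\Delta_j^2/(8\sigma^2))$. Apply Lemma~\ref{le:stoch} with $\lambda_j=1+8\sigma^2/\Delta_j^2$ and no exceptional rivals. For $C$ large enough, the second term of the budget ensures $B\ge3000\,dR\Lambda$.

The knockout deletes $i^*$ with probability at most $16k\exp(-b_{\mathrm{fin}}/\max_j\lambda_j)$. For $C$ large enough, the first term of the budget makes this at most $\delta/2$.\qed

\subsection{Winner Feedback: Proofs of Corollary~\ref{cor:pref} and Proposition~\ref{prop:pref}}

\begin{proof}[Proof of Corollary~\ref{cor:pref}]
Mark $j\in Q$ as exceptional if $S_{j|Q}>16/k$. There are at most $k/16\le(k-1)/8$ such rivals. For any other rival $j\in Q$, write $\alpha=S_{i^*|Q}$, $\beta=S_{j|Q}$ and $X=o_{j|Q}(1)-o_{i^*|Q}(1)$. Then
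\[
\inf_{\eta>0}\E[e^{\eta X}]=\inf_{\eta>0}\big(1-\alpha-\beta+\beta e^\eta+\alpha e^{-\eta}\big)=1-(\sqrt\alpha-\sqrt\beta)^2 .
\]
By Markov's inequality, $j$ defeats $i^*$ in a play of length $b$ with probability at most $\exp(-b(\sqrt\alpha-\sqrt\beta)^2)$. Moreover,
\[
\frac1{(\sqrt\alpha-\sqrt\beta)^2}=\frac{(\sqrt\alpha+\sqrt\beta)^2}{\Delta_{j|Q}^2}\le\frac{4\beta+2\Delta_{j|Q}}{\Delta_{j|Q}^2}\le\frac{64}{k\Delta_j^2}+\frac2{\Delta_j}=:\lambda_j ,
\]
and $\lambda_j\ge2$. For $C$ large enough, Lemma~\ref{le:stoch} shows that $i^*$ reaches the knockout with probability at least $1-\delta/2$.

For the knockout we use the Dvoretzky--Kiefer--Wolfowitz inequality, following \citet{haddenhorst2021} and \citet{brandt2022}. It states that the empirical distribution function $\hat F$ of $b$ independent draws from $F$ satisfies $\P(\|\hat F-F\|_\infty\ge x)\le2e^{-2bx^2}$ \citep{massart1990}. Apply it to the index of the winning arm. If $\|\hat F-F\|_\infty<\Delta_{\min}/4$, then every empirical frequency differs from its mean by less than $\Delta_{\min}/2$, and $i^*$ wins the play. The knockout thus deletes $i^*$ with probability at most $32\exp(-b_{\mathrm{fin}}\Delta_{\min}^2/8)$. This is at most $\delta/2$ for $C$ large enough.
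\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pref}]
We use Lemma~1 of \citet{kaufmann2016}, with query sets in the role of arms. Let $\nu$ and $\nu'$ be instances with different best arms, such that the feedback distributions $\nu_Q$ and $\nu'_Q$ are mutually absolutely continuous for all $Q$. If an algorithm is $\delta$-correct on both and queries $Q$ exactly $B_Q$ times, then
\begin{equation}\label{eq:kl}
\sum_Q\E_\nu[B_Q]\,\mathrm{KL}(\nu_Q,\nu'_Q)\ge\kappa:=\ln\frac1{2.4\,\delta}.
\end{equation}
For $\delta\le1/4$ we have $\kappa=\Omega(\ln(1/\delta))$. Note also that $\eps\le1/2$.

Define $\nu^i$ as follows. The favorite of $Q$ is $i$ if $i\in Q$, and $\min Q$ otherwise. With $\beta=(1-\eps)/|Q|$, the favorite wins with probability $\beta+\eps$ and every other arm with probability $\beta$. Then $\nu^i$ has GCW $i$ and $\Delta_{\min}=\eps$. The instances $\nu^1$ and $\nu^i$ differ only on sets containing $i$, where the divergence is at most $\eps\ln(1+\eps/\beta)\le2k\eps^2$. By \eqref{eq:kl}, we have $\sum_{Q\ni i}\E_{\nu^1}[B_Q]\ge\kappa/(2k\eps^2)$ for each $i\ge2$. Summing over $i$ gives
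\[
B\ge\frac{(n-1)\kappa}{2k^2\eps^2}.
\]

Next, let $\min Q$ always win unless $\{1,2\}\subseteq Q$. In that case, let arms $1$ and $2$ win with probabilities $(1+\eps)/2$ and $(1-\eps)/2$ under $\nu$, and the other way round under $\nu'$. These instances have GCWs $1$ and $2$, respectively, and $\Delta_{\min}=\eps$. Every divergence is at most $\eps\ln\frac{1+\eps}{1-\eps}\le4\eps^2$, so \eqref{eq:kl} yields $B\ge\kappa/(4\eps^2)$. The two bounds together prove the claim.
\end{proof}

\end{document}
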